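# The High-SNR Round Complexity of Uncoded Over-the-Air Federated Learning with Energy Harvesting Devices and Unlimited Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the convergence rate of uncoded over-the-air federated learning can be improved when $M$ energy harvesting devices, without channel knowledge, transmit to a $K$-antenna server. The local losses are equally weighted, smooth and strongly convex, with condition number $\kappa\ge M$. The Rayleigh fading is independent across symbols, and energy arrivals are Bernoulli with smallest rate $\alpha$. The server may use any algorithm. Each device may take any number of local gradient or proximal steps and transmit any linear combination of the results. At every finite signal-to-noise ratio (SNR) and in sufficiently high dimension, we prove that the worst-case squared error after $T$ rounds is at least a constant times $e^{-256T/\Lambda}$, relative to the initial error bound, where

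$$\Lambda=\sqrt\kappa\,\max\Big\{1,\ \frac{1}{\alpha\sqrt M},\ \frac{\sqrt M}{K}\Big\}.$$

A scheme with one local gradient per round attains this exponent up to a constant factor at high SNR. In this setting, order $\sqrt M$ antennas and arrival rates of order $1/\sqrt M$ are therefore necessary and sufficient to match error-free accelerated learning.

**Index Terms:** Federated learning, energy harvesting, over-the-air aggregation, local steps, lower bounds.

## I. Introduction

Federated learning (FL) lets mobile devices (MDs) train a common model under the coordination of a parameter server (PS) while keeping their data. When the MDs run on harvested energy and share a wireless uplink, each round gives the PS only a partial view of their updates. Some MDs are silent, and the signals of the others are mixed by the channel.

Amiri et al. [2] showed that a large receive array can average uncoded updates sent without channel state information (CSI). Güler and Yener [3] studied learning under random energy arrivals. Aygün, Kazemi, Gündüz and Duman [1] combined the two settings. Their MDs take $\tau$ local steps and weight the result by the time since their last energy arrival, and their PS applies a matched filter. Their bound consists of an unaccelerated geometric term and an error floor. They simplify it for $K\gg M$ and use $K=5M$ in their experiments. Other work analyzes momentum [4], device clustering [5] and heterogeneous mobile networks [6], in each case through upper bounds for particular algorithms.

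Known lower bounds do not show how far these schemes can be improved. Those of [7], [8] are capacity arguments for channels without fading. Arjevani and Shamir [9] allow unlimited local computation but use error-free links. Two results are closer to ours.

- Woodworth and Srebro [10] prove a bound of order $\sqrt{M\kappa}\ln(1/\varepsilon)$ when each query reveals the gradient and proximal point of *one* function. A single antenna output, however, depends on all $M$ functions.
- He, Huang and Yuan [11] obtain the order $(\omega+(1+\omega/\sqrt M)\sqrt\kappa)\ln(1/\varepsilon)$ for compressors with variance parameter $\omega$. For $\omega=1/\alpha+M/K$ this has the same form as our result. Their lower bound selects the worst compressors and requires linear-spanning algorithms. Here the channel is given, and the PS may process every coordinate separately using its CSI.

Our main result is a lower bound for the channel of [1] that holds for every PS algorithm, every number of local steps and every battery size. Each MD holds a random projection, which makes additional local steps useless. We then identify a quantity that decreases only slowly as the projections are explored. To keep decreasing it, the PS must repeatedly learn sums of new vectors spread over all MDs, and the sign symmetry of the fading makes this take order $M/K$ rounds each time.

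Revealing a random matrix one query at a time is a standard lower-bound technique [16], [17]. Our recursion (5) is a version of the resolvent recursion on trees [18]. The matching scheme adapts ADIANA [11], [12], Katyusha [13], [14] and Jacobian sketching [15], and we claim no novelty for its acceleration mechanism.

Section II gives the model, and Section III the scheme. Section IV contains the two bounds. Section V evaluates them for the system of [1], and Section VI concludes.

## II. System Model

### A. FL Setup

There are $M\ge2$ MDs with equal data sizes. The goal is to find the minimizer $\theta^*$ of $F=\frac1M\sum_mF_m$ on $\mathbb R^d$, where $d=2N$.

**Assumption 1.** Every $F_m$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu\ge M$.

**Assumption 2.** $\|\theta^*\|\le R$, and $\|\nabla F_m(0)\|\le LR$ for every $m$.

All gradients are then bounded by $2LR$ on the ball $\mathcal B=\{\|\theta\|\le R\}$. This replaces the global gradient bound of [1], which no strongly convex function on $\mathbb R^d$ satisfies.

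As in [1], a vector $x\in\mathbb R^d$ is identified with the $N$ complex symbols $x^n+\mathrm i x^{n+N}$. In round $t$, antenna $k$ receives

$$y_k(t)=\sum_{m=1}^Mh_{m,k}(t)\circ x_m(t)+z_k(t),$$

where $\circ$ is the entrywise product and $x_m(t)=0$ for a silent MD. All fading and noise entries are independent, with laws $\mathcal{CN}(0,\beta_m\sigma_h^2)$ and $\mathcal{CN}(0,\sigma_z^2)$ and positive variances. The PS learns the fading perfectly upon reception. The downlink is error-free.

### B. Energy Harvesting Devices

In each round, MD $m$ independently harvests one energy unit with probability $\alpha_m$. Let $\alpha=\min_m\alpha_m>0$. Participation in a round costs one unit and permits $\|x_m(t)\|^2\le PN$. Batteries are initially empty and may have any size. The PS observes the arrivals. We write $\beta_{\min}=\min_m\beta_m$ and $\mathrm{SNR}=P\beta_{\min}\sigma_h^2/\sigma_z^2$.

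### C. Admissible Schemes

Fix an integer $B\ge1$. Round $t$ of an *admissible scheme* has two parts.

1. The PS broadcasts $B$ vectors in $\mathbb R^d$, together with any control information. These are arbitrary randomized functions of its past observations.
2. Let $\mathcal L_m(t)$ be the smallest linear subspace that contains all vectors broadcast so far and is closed under $\nabla F_m$ and the proximal maps of $F_m$. A participating MD transmits some $x_m(t)\in\mathcal L_m(t)$. Its choice may depend on the downlink messages, its energy history, its own randomness, and the values of $F_m$ and $\nabla F_m$ on $\mathcal L_m(t)$.

After $T$ rounds the PS outputs an arbitrary estimate $\hat\theta$.

Subject to the energy limit, this class contains the full-batch scheme of [1] for every $\tau$ and all step sizes. It also allows scheduling, per-device power control, momentum, line search, control variates and norm clipping. It excludes coordinatewise encoding at the MDs, such as quantization, sparsification and digital coding.

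## III. OTA FL with Memory at the Server

Fix $0<\rho\le1/(120\Lambda)$ and set

$$\Omega=\frac2\alpha+\frac MK,\quad p=\frac1{2\Omega},\quad b=\frac{32\Omega}{M+128\Omega},\quad a=\rho(2+8b\Omega),\quad \gamma=\frac{2\rho}\mu .$$

The PS stores three models $\mathsf u,\mathsf v,\mathsf w$ and a gradient estimate $\mathsf s_m$ for each MD, all initially zero. In each round it broadcasts

$$\theta=a\mathsf u+b\mathsf w+(1-a-b)\mathsf v .$$

It admits each MD that has just harvested energy with probability $\alpha/\alpha_m$. The participation indicators $I_m$ are thus independent Bernoulli$(\alpha)$ variables. An admitted MD transmits $\sqrt{PN\beta_{\min}/\beta_m}\,\nabla F_m(\theta)/(2LR)$.

After rescaling, the PS has

$$\tilde y_k=\sum_mI_m\,g_{m,k}\circ\nabla F_m(\theta)+\tilde z_k ,$$

where the $g_{m,k}$ are known standard complex Gaussian vectors and the noise variance is $4L^2R^2/(N\,\mathrm{SNR})$ per symbol. It subtracts its prediction of this signal and applies a matched filter:

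$$\hat\Delta_m=\frac{I_m}{\alpha K}\sum_{k}g_{m,k}^*\circ\Big(\tilde y_k-\sum_lI_l\,g_{l,k}\circ\mathsf s_l\Big),\qquad \hat g=\frac1M\sum_m(\mathsf s_m+\hat\Delta_m). \tag{1}$$

It then updates

$$\mathsf u^+=\arg\min_{x\in\mathcal B}\Big\{\langle\hat g,x\rangle+\frac\mu2\|x-\theta\|^2+\frac1{2\gamma}\|x-\mathsf u\|^2\Big\},$$

$$\mathsf v^+=\theta+a(\mathsf u^+-\mathsf u),\qquad \mathsf s_m^+=\mathsf s_m+\hat\Delta_m/\Omega .$$

It sets $\mathsf w^+=\mathsf v$ with probability $p$, and $\mathsf w^+=\mathsf w$ otherwise. The final output is $\hat\theta=(\mathsf v+c_1\mathsf w)/(1+c_1)$, where $c_1=\Omega(2b+a)$.

## IV. Convergence Analysis

**Theorem 1.** Fix all parameters of Section II other than $N$, including $B$ and $P<\infty$, and fix $T$. For every sufficiently large multiple $N$ of $M$ and every admissible scheme, there are quadratic losses satisfying Assumptions 1 and 2 such that

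$$\mathbb E\|\hat\theta-\theta^*\|^2\ \ge\ c_0R^2e^{-256\,T/\Lambda},\qquad c_0=6^{-10}/3 .$$

*Proof.* Consider an arbitrary sequence of schemes with $d\to\infty$. Throughout, $o(1)$ denotes a scalar or vector that tends to zero in probability, and $\Pi_W$ is the orthogonal projection onto $W$.

**The instance.** Partition the MDs into $J$ groups $\mathcal M_1,\dots,\mathcal M_J$, where $J\in\{2,M\}$, and let $M_{\min}$ be the smallest group size. Define $\lambda$ and $q\in(0,1)$ by

$$\lambda=\frac{M}{M_{\min}(\kappa-1)},\qquad \frac{(1-q)^2}{q}=\frac{\lambda J}{J-1}, \tag{2}$$

and put

$$\varrho=\frac q{\sqrt{J-1}},\quad \pi=\frac{1-q}J,\quad \chi=\lambda+J\pi,\quad \Upsilon=1+\frac{\varrho^2J}{1-q^2},\quad \zeta=\frac R{\sqrt{2\Upsilon}} .$$

Let $e$ be a fixed unit vector. Let $Q_1,\dots,Q_J$ be independent, uniformly random orthogonal projections of rank $d/J$. For $m\in\mathcal M_i$, set

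$$F_m(\theta)=\frac\mu2\|\theta\|^2+\frac{\mu M}{2\lambda|\mathcal M_i|}\|Q_i\theta\|^2-\frac{\mu\chi\zeta}{\lambda}\langle e,\theta\rangle . \tag{3}$$

These losses satisfy Assumption 1, and

$$\theta^*=\zeta\psi^*,\qquad \psi^*=\chi\Big(\lambda I+\sum_iQ_i\Big)^{-1}e .$$

**Revealing the projections.** We maintain $Q_i$-invariant subspaces $\mathcal E_i(s)$ on which $Q_i$ has been revealed, starting from $\mathcal E_i(0)=\{0\}$. At step $s$ we are given, for each $i$, a vector $u_{i,s}\perp\mathcal E_i(s-1)$ that is determined by the past and has norm $0$ or $1$. We draw independent vectors $\xi_{i,s}\sim\mathcal N(0,I/d)$.

If $u_{i,s}=0$, the subspace is unchanged. Otherwise, let $\hat\xi$ be the normalized component of $\xi_{i,s}$ orthogonal to $\mathcal E_i(s-1)$ and $u_{i,s}$. Draw $\varsigma\sim\mathrm{Beta}(r'/2,(d'-r')/2)$, where $r'$ and $d'$ are the rank and dimension of the unrevealed part of $Q_i$. On the plane spanned by $u_{i,s}$ and $\hat\xi$, declare $Q_i$ to be the projection onto $\sqrt\varsigma\,u_{i,s}+\sqrt{1-\varsigma}\,\hat\xi$, and add this plane to the subspace. By rotation invariance, this gives $Q_iu_{i,s}$ its correct conditional law and leaves $Q_i$ uniformly distributed on $\mathcal E_i(s)^\perp$.

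Regard $\hat\theta$ as a vector broadcast in round $T+1$, and regard $e$ as the first vector of round $1$. Gram–Schmidt orthogonalization turns these $S=BT+2$ vectors into orthonormal vectors $v_1=e,v_2,\dots,v_S$. Linearly dependent vectors are replaced by a fixed rule. Let $V$ be their span.

For $s\le S$, take $u_{i,s}$ to be the normalized component of $v_s$ orthogonal to $\mathcal E_i(s-1)$, or zero if this component vanishes. If $s$ is the last step of round $t$ and $m\in\mathcal M_i$, then (3) gives

$$\mathcal L_m(t)\subseteq\mathcal E_i(s)\subseteq\operatorname{span}\{v_{s'},\,\xi_{i,s'}:s'\le s\}. \tag{4}$$

So the scheme uses only revealed information, however many local steps it takes.

**A slowly decreasing quantity.** Define $\psi_0=e$ and

$$\omega_{i,s}=\langle\psi_{s-1},u_{i,s}\rangle,\qquad \psi_s=\psi_{s-1}-\varrho\sum_i\omega_{i,s}\xi_{i,s}. \tag{5}$$

Let $r_{i,s}$ be the component of $\psi_s$ orthogonal to $\mathcal E_i(s)$. Put $\phi_{i,s}=\|r_{i,s}\|^2$ and $\Phi_s=\sum_i\phi_{i,s}$, so that $\Phi_0=J$. Thus $\Phi_s$ measures the part of $\psi_s$ on which the projections are still unknown.

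**Lemma 1.** For each fixed $s$ and any choice of the vectors $u_{i,s}$ as above,

$$\phi_{i,s}=\phi_{i,s-1}-\omega_{i,s}^2+\varrho^2\sum_{j\ne i}\omega_{j,s}^2+o(1), \tag{6}$$

$$\|\psi_s-\psi^*\|\le\lambda^{-1}\sqrt{J\Phi_s}+o(1). \tag{7}$$

**Lemma 2.** We have $\|\psi^*\|^2=\Upsilon+o(1)$ and $\operatorname{dist}(\psi^*,V)^2\ge q^2\Upsilon\,\Phi_S/J-o(1)$.

*Proof of Lemmas 1 and 2.* See Appendix A.

A *window* is a set of $\ell+1$ consecutive rounds among $1,\dots,T+1$. Its first $\ell$ rounds are called *inner*. If its steps are $s_0<s\le s_1$, let $\nu_i=\sum_{s_0<s\le s_1}\omega_{i,s}^2$.

**Lemma 3.** With probability tending to one, the following holds for every window and every $i$. There are numbers $p_{ij}\in[0,1]$, $j\ne i$, with $\sum_jp_{ij}\le2K\ell$, such that

$$\phi_{i,s_1}\ge\varrho^2\sum_{j\ne i}(1-p_{ij})\nu_j-o(1).$$

Moreover, $p_{ij}=0$ if no MD of group $j$ transmits in an inner round.

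*Proof.* See Appendix B.

Write $|\nu|=\sum_i\nu_i$. Summing (6) over a window and using Lemma 3 gives

$$\Phi_{s_1}=\Phi_{s_0}-(1-q^2)|\nu|+o(1),\qquad \nu_i\le\phi_{i,s_0}+\varrho^2\sum_{j\ne i}p_{ij}\nu_j+o(1). \tag{8}$$

We apply (8) to three partitions, omitting the $o(1)$ terms.

*(a) Two groups of nearly equal size.* Use $T+1$ windows with $\ell=0$. All $p_{ij}$ vanish, so $|\nu|\le\Phi_{s_0}$ and $\Phi_{s_1}\ge q^2\Phi_{s_0}$. Hence $\Phi_S/J\ge q^{2+2T}$.

*(b) A slowest MD forms group 1, and the others form group 2.* End a window after each transmission of this MD. If it harvests $n_T$ units in $T$ rounds, there are at most $n_T+1$ windows. In each of them $p_{21}=0$, so $\nu_2\le\phi_{2,s_0}$ and $\nu_1\le\phi_{1,s_0}+q^2\nu_2$. It follows that $|\nu|\le(1+q^2)\Phi_{s_0}$ and $\Phi_{s_1}\ge q^4\Phi_{s_0}$. Hence $\Phi_S/J\ge q^{4+4n_T}$, where $\mathbb En_T=\alpha T$.

*(c) Every MD forms its own group.* Use windows with $\ell=\lfloor(M-1)/(8K)\rfloor$, the last possibly shorter. There are at most $1+16KT/M$ of them.

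Let $A$ be the matrix $(\varrho^2p_{ij})$ with zero diagonal. Its entries are at most $q^2/(M-1)$, its column sums are at most $q^2$, and its row sums are at most $q^2/4$. With $\phi=(\phi_{i,s_0})_i$, applying (8) twice gives $\nu\le\phi+A\phi+A^2\nu$ entrywise. Every entry of $A^2\nu$ is at most $q^4|\nu|/(4(M-1))$. Summing the entries,

$$|\nu|\le(1+q^2)\Phi_{s_0}+\tfrac12q^4|\nu| .$$

Substitution in (8) yields

$$\Phi_{s_1}\ge\frac{q^4}{2-q^4}\Phi_{s_0}\ge q^8\Phi_{s_0}.$$

Hence $\Phi_S/J\ge q^{8+128KT/M}$.

**Conclusion.** By Lemma 2, $\|\theta^*\|^2=R^2/2+o(1)$. Also $\|\nabla F_m(0)\|=\|\nabla F(0)\|\le L\|\theta^*\|$. So Assumption 2 holds with probability tending to one. Since $\hat\theta\in V$, Lemma 2 also gives

$$\|\hat\theta-\theta^*\|^2\ge\tfrac12R^2q^2\,\Phi_S/J-o(1).$$

From (2) and $\kappa\ge M\ge2$ we get $q\ge1/6$ and

$$\ln(1/q)\le q^{-1/2}-q^{1/2}\le2\sqrt{M/(M_{\min}\kappa)} .$$

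We have $M_{\min}\ge M/3$ in case (a), and $M_{\min}=1$ in the other cases. Take expectations, using Jensen's inequality in (b). The expected error on the event that Assumption 2 holds then has lower limit at least $\frac12R^2\,6^{-10}e^{-cT}$, where

$$c=\frac{4\sqrt3}{\sqrt\kappa},\qquad c=8\alpha\sqrt{\frac M\kappa},\qquad c=\frac{256K}{\sqrt{M\kappa}}$$

in the three cases. The smallest of these is at most $256/\Lambda$. Some realization of the projections attains the average, and the sequence of schemes was arbitrary. ∎

**Theorem 2.** Under Assumptions 1 and 2, the scheme of Section III is admissible with $B=1$ and unit batteries. For every $N$ and $T$ it satisfies

$$\mathbb E\|\hat\theta-\theta^*\|^2\le R^2\Big(4\kappa(1-\rho)^T+\frac{704\,\rho\,\kappa^2}{\alpha KM\,\mathrm{SNR}}\Big).$$

*Proof.* See Appendix C.

**Corollary 1.** Let $T^*$ be the least number of rounds in which, for every $N$, some admissible scheme guarantees $\mathbb E\|\hat\theta-\theta^*\|^2\le\varepsilon R^2$ under Assumptions 1 and 2. If $\varepsilon\le\min\{c_0^2,1/\kappa\}$ and $12\kappa^2/(\varepsilon\alpha KM\Lambda)\le\mathrm{SNR}<\infty$, then

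$$T^*=\Theta\big(\Lambda\ln(1/\varepsilon)\big),$$

with absolute constants.

*Proof.* Theorem 1 gives $T^*\ge(\Lambda/256)\ln(c_0/\varepsilon)$. Theorem 2 with $\rho=1/(120\Lambda)$ gives $T^*\le\lceil120\Lambda\ln(8\kappa/\varepsilon)\rceil$. ∎

**Remark.** Accelerated gradient descent with error-free links and full participation has time constant of order $\sqrt\kappa$. By Corollary 1, this order is attainable exactly when $K$ is at least of order $\sqrt M$ and $\alpha$ is at least of order $1/\sqrt M$. Below either threshold, local steps and larger batteries cannot recover the loss. The error floor of [1], on the other hand, is avoidable: at any fixed SNR, choosing $\rho=(\ln T)/T$ for large $T$ gives error $O((\ln T)/T)$.

## V. Numerical Example

We evaluate $\Lambda$ for the system in [1], which has $M=40$, $K=200$ and $\alpha=1/20$. The three terms in the maximum are $1$, $3.16$ and $0.03$. The slowest energy arrivals therefore determine $\Lambda$, and $\Lambda$ is the same for every $K\ge\alpha M=2$. If all MDs always had energy, $K=7$ would give $\Lambda=\sqrt\kappa$.

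These figures compare worst-case orders for convex losses at high SNR. They do not predict the accuracy of the neural network trained in [1]. Additional antennas also continue to reduce the noise term in Theorem 2.

## VI. Conclusions

For $\kappa\ge M$, high SNR and high dimension, we have determined the round complexity of uncoded over-the-air FL with Bernoulli energy arrivals up to absolute constants. One local gradient per round is optimal in order, provided that the PS stores gradient estimates and uses momentum. The lower bound requires fading that is independent across symbols, and we have not computed the dimension at which it takes effect. It does not cover coordinatewise encoders, or fading that is constant over a whole update.

## Appendix A: Proofs of Lemmas 1 and 2

The vector $\xi_{i,s}$ is independent of the past and of the other vectors drawn at step $s$. Its norm is therefore $1+o(1)$, and its projection onto any subspace of bounded dimension determined by those variables is $o(1)$. In particular, $\hat\xi=\xi_{i,s}+o(1)$. Also $\varsigma=1/J+o(1)$. By induction, $\psi_s$ and $\omega_{i,s}$ are bounded in probability, and

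$$\|\psi_s\|^2=\|\psi_{s-1}\|^2+\varrho^2\sum_i\omega_{i,s}^2+o(1). \tag{9}$$

**Lemma 1.** Projecting (5) onto $\mathcal E_i(s)^\perp$ gives

$$r_{i,s}=r_{i,s-1}-\omega_{i,s}u_{i,s}-\varrho\sum_{j\ne i}\omega_{j,s}\xi_{j,s}+o(1). \tag{10}$$

Since $\omega_{i,s}=\langle r_{i,s-1},u_{i,s}\rangle$, taking squared norms proves (6).

If $u_{i,s}\ne0$, the construction of $Q_i$ gives

$$Q_i(u_{i,s}-\varrho\xi_{i,s})=\pi\big(u_{i,s}+\sqrt{J-1}\,\xi_{i,s}\big)+o(1).$$

Equation (2) is equivalent to $\pi(\sqrt{J-1}+\varrho)=\chi\varrho$. Therefore

$$(Q_i-\pi I)(u_{i,s}-\varrho\xi_{i,s})=\chi\varrho\,\xi_{i,s}+o(1). \tag{11}$$

Now consider

$$Y_s=\chi\psi_s+\sum_i(Q_i-\pi I)(\psi_s-r_{i,s}).$$

By (5) and (10), step $s$ increases $\psi_s-r_{i,s}$ by $\omega_{i,s}(u_{i,s}-\varrho\xi_{i,s})+o(1)$. So (11) gives $Y_s=Y_{s-1}+o(1)$, while $Y_0=\chi e$. Since $\chi=\lambda+J\pi$, this means

$$\Big(\lambda I+\sum_iQ_i\Big)(\psi_s-\psi^*)=\sum_i(Q_i-\pi I)r_{i,s}+o(1).$$

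The bound $\|Q_i-\pi I\|\le1$ and the Cauchy–Schwarz inequality prove (7). ∎

**Lemma 2.** Summing (6) over $i$ gives $\Phi_s=\Phi_{s-1}-(1-q^2)\sum_i\omega_{i,s}^2+o(1)$. Together with (9),

$$\|\psi_s\|^2=1+\frac{\varrho^2(J-\Phi_s)}{1-q^2}+o(1).$$

After step $S$, continue for $l$ more steps, taking $u_{i,s}=r_{i,s-1}/\|r_{i,s-1}\|$, or zero if $r_{i,s-1}=0$. Then $\sum_i\omega_{i,s}^2=\Phi_{s-1}$, so $\Phi_{S+l}=q^{2l}\Phi_S+o(1)$. By (7), $\psi_{S+l}$ is within $Jq^l/\lambda+o(1)$ of $\psi^*$.

The vectors drawn after step $S$ are asymptotically orthogonal to $V$, to $\psi_S$ and to each other. Hence

$$\operatorname{dist}(\psi_{S+l},V)^2\ge\frac{\varrho^2(1-q^{2l})}{1-q^2}\,\Phi_S-o(1).$$

Letting $d\to\infty$ and then $l\to\infty$ gives $\|\psi^*\|^2=\Upsilon+o(1)$ and $\operatorname{dist}(\psi^*,V)^2\ge(\Upsilon-1)\Phi_S/J-o(1)$. Finally, $\varrho^2J\ge q^2$ implies $\Upsilon-1\ge q^2\Upsilon$. ∎

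## Appendix B: Proof of Lemma 3

By (4), each transmission from group $i$ is a linear combination of the vectors $v_s$ and $\xi_{i,s}$. Its coefficients may depend on information hidden from the PS. We use the noise to reduce them to polynomially many possibilities, and then treat each possibility separately.

**Step 1: The coefficients are bounded.** Let $Z$ be the $d\times JS$ matrix of all $\xi_{i,s}$ with $s\le S$. Let $\mathcal D$ be the event that $\Pi_{V^\perp}Z$ has a singular value below $1/d$.

Let $\mathbb P$ be the joint law of the received signals and all underlying random variables other than the noise. Let $\mathbb P_0$ be the corresponding law when the PS receives noise only. Transmissions are independent of the current fading, so the chain rule gives

$$D(\mathbb P\|\mathbb P_0)\le TKPN\,\frac{\sigma_h^2}{\sigma_z^2}\sum_m\beta_m=O(d).$$

Under $\mathbb P_0$, the space $V$ is independent of $Z$. On $\mathcal D$, some column of $\Pi_{V^\perp}Z$ lies within $\sqrt{JS}/d$ of the span of the others. For each column, $d$ times this squared distance is chi-squared with $d-O(1)$ degrees of freedom. Thus $\mathbb P_0(\mathcal D)\le e^{-c\,d\ln d}$ for some $c>0$, and data processing gives

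$$\mathbb P(\mathcal D)\le\frac{D(\mathbb P\|\mathbb P_0)+\ln2}{\ln(1/\mathbb P_0(\mathcal D))}\to0 .$$

Also $\|Z\|\le2$ with probability tending to one. Suppose that this holds and $\mathcal D$ does not. Projecting a transmission $x$ onto $V^\perp$ shows that its $\xi$-coefficients have norm at most $d\|x\|$. Its $v$-coefficients then have norm at most $(1+2d)\|x\|$. Since $\|x\|^2\le PN$, all coefficients lie in $[-d^2,d^2]$ for large $d$.

**Step 2: Rounding.** In a modified system, take the least-norm coefficients of each intended transmission, truncate them to $[-d^2,d^2]$ and round them to multiples of $1/d$. By Step 1, with probability tending to one under $\mathbb P$, this changes every transmission by $O(1/d)$ in norm.

As long as this holds and the two histories agree, the next received signals are Gaussian with the same covariance. Their means differ by $O(1/d)$ in expected norm, so they can be coupled to agree with probability $1-O(1/d)$. The laws of the two systems are therefore at total variation distance tending to zero.

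There are only $d^{O(1)}$ arrays of rounded coefficients. For each fixed array, consider the system that always uses this array, with the same Gaussian vectors, fading, noise, arrivals and PS randomness. The modified system coincides with one of these systems. It is therefore enough to prove the estimate (12) below for each fixed array, with failure probability $O(e^{-c\sqrt d})$ uniformly in the array.

**Step 3: A fixed array.** Fix a window and an index $i$. Let $\Xi$ have columns $\xi_{j,s}$ for $j\ne i$ and $s_0<s\le s_1$, grouped into blocks by $j$. Denote its rows by $\Xi^n$. Let

$$W=\operatorname{span}\{v_s,\xi_{i,s}:s\le s_1\}+\operatorname{span}\{\xi_{j,s}:j\le J,\ s\le s_0\}.$$

In an inner round $t$, the direct contribution of $\Xi$ to symbol $n$ at antenna $k$ is

$$\sum_mh_{m,k}^n(t)\,\big(\langle c_{m,t},\Xi^n\rangle+\mathrm i\langle c_{m,t},\Xi^{n+N}\rangle\big).$$

Here $c_{m,t}$ is a fixed real vector supported on the block of the group of $m$, and it is zero for group $i$.

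Let $U_n=U_{n+N}$ be the span of the real and imaginary parts of $\sum_mh^n_{m,k}(t)c_{m,t}$, over all antennas and inner rounds. Then $\dim U_n\le2K\ell$, and $U_1,\dots,U_N$ are i.i.d. Write $\Xi=\Xi'+\Xi''$, where $\Xi'$ has rows $\Pi_{U_n}\Xi^n$.

By induction on the rounds, $v_1,\dots,v_{s_1}$ depend on $\Xi$ only through $\Xi'$. Given the fading, $\Xi''$ is therefore independent of $W$, and its rows are independent centered Gaussians with covariance at most $I/d$. Since $\dim W=O(1)$, Gaussian tail bounds give $\|\Pi_W\Xi''\|\le d^{-1/4}$ except with probability $O(e^{-c\sqrt d})$.

The matrix $\Xi'^{\mathsf T}\Xi'$ is a sum of $N$ i.i.d. matrices whose entries are subexponential with scale $O(1/d)$. Its mean is $\bar\Pi=\mathbb E\,\Pi_{U_1}$. By Bernstein's inequality, it is within $d^{-1/4}$ of $\bar\Pi$, with a failure probability of the same order.

Changing the sign of all fading coefficients of group $j$ preserves their law and reflects block $j$ of $U_1$. So $\bar\Pi$ commutes with each of these reflections, which makes it block diagonal. Let $p_{ij}$ be the operator norm of block $j$. Then

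$$0\le p_{ij}\le1,\qquad \sum_jp_{ij}\le\operatorname{tr}\bar\Pi\le2K\ell,$$

and $p_{ij}=0$ if group $j$ is silent in the inner rounds. Simultaneously for all vectors $w$ with blocks $w_j$, we obtain

$$\|\Pi_W\Xi w\|^2\le\sum_{j\ne i}p_{ij}\|w_j\|^2+O(d^{-1/4})\|w\|^2. \tag{12}$$

**Step 4: The original system.** By Step 2 and a union bound over arrays, windows and $i$, the estimate (12) holds in the original system with probability tending to one. Take $w=(\omega_{j,s})$, so that $\|w_j\|^2=\nu_j$. By (4) and (5), we have $\mathcal E_i(s_1)\subseteq W$ and $\psi_{s_1}+\varrho\,\Xi w\in W$. Hence

$$\phi_{i,s_1}\ge\varrho^2\big(\|\Xi w\|^2-\|\Pi_W\Xi w\|^2\big).$$

Since $\Xi^{\mathsf T}\Xi=I+o(1)$, the lemma follows from (12). ∎

## Appendix C: Proof of Theorem 2

**Parameters.** We have $2\le\Omega\le\Omega\sqrt{\kappa/M}\le3\Lambda$. Thus $\rho\Omega\le1/40$, $a\le1/4$ and $b\le1/4$. Moreover,

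$$La\gamma\cdot\frac{2(M+128\Omega)}{M}\le\rho^2\kappa\Big(8+\frac{1536\,\Omega^2}{M}\Big)\le1,$$

so that

$$La\gamma\le\tfrac12,\qquad La\gamma\,\Omega/M\le b/64. \tag{13}$$

Since $\mathsf v^+=a\mathsf u^++b\mathsf w+(1-a-b)\mathsf v$, all models stay in $\mathcal B$. The energy limit is therefore respected.

**The estimator.** Condition on the past. Put $\Delta_m=\nabla F_m(\theta)-\mathsf s_m$ and $\sigma^2=4L^2R^2/(\alpha KM\,\mathrm{SNR})$. Expanding (1) and using circular symmetry shows that $\mathbb E\hat\Delta_m=\Delta_m$, that the errors of different MDs are uncorrelated, and that

$$\mathbb E\|\hat\Delta_m\|^2=\frac{1+1/K}\alpha\|\Delta_m\|^2+\frac1K\sum_{l\ne m}\|\Delta_l\|^2+M\sigma^2 .$$

Writing a bar for the average over $m$, we get

$$\mathbb E\,\overline{\|\hat\Delta_m\|^2}\le\Omega\,\overline{\|\Delta_m\|^2}+M\sigma^2,\qquad \mathbb E\|\hat g-\nabla F(\theta)\|^2\le\frac\Omega M\overline{\|\Delta_m\|^2}+\sigma^2. \tag{14}$$

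Define

$$f=F-F(\theta^*),\qquad D_x=F(x)-F(\theta)-\langle\nabla F(\theta),x-\theta\rangle,\qquad H=\overline{\|\mathsf s_m-\nabla F_m(\mathsf w)\|^2}.$$

Smoothness and convexity give $\overline{\|\nabla F_m(x)-\nabla F_m(\theta)\|^2}\le2LD_x$. In particular, $\overline{\|\Delta_m\|^2}\le4LD_{\mathsf w}+2H$.

**The models.** Smoothness, (13) and Young's inequality give

$$F(\mathsf v^+)\le F(\theta)+a\Big[\langle\hat g,\mathsf u^+-\mathsf u\rangle+\frac{\|\mathsf u^+-\mathsf u\|^2}{2\gamma}+\gamma\|\hat g-\nabla F(\theta)\|^2\Big].$$

The problem defining $\mathsf u^+$ is $(\mu+1/\gamma)$-strongly convex, so the first two terms in the bracket sum to at most

$$\langle\hat g,\theta^*-\mathsf u\rangle+\frac\mu2\|\theta^*-\theta\|^2+\frac{\|\mathsf u-\theta^*\|^2}{2\gamma}-\frac{1+\gamma\mu}{2\gamma}\|\mathsf u^+-\theta^*\|^2 .$$

Take expectations and use (14), strong convexity of $F$, and the identity $a(\theta-\mathsf u)=b(\mathsf w-\theta)+(1-a-b)(\mathsf v-\theta)$. Since $1-a-b\ge b$,

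$$\begin{aligned}\mathbb E\Big[f(\mathsf v^+)+\frac{a(1+\gamma\mu)}{2\gamma}\|\mathsf u^+-\theta^*\|^2\Big]\le{}& bf(\mathsf w)+(1-a-b)f(\mathsf v)+\frac a{2\gamma}\|\mathsf u-\theta^*\|^2\\&-b(D_{\mathsf w}+D_{\mathsf v})+a\gamma\Big[\frac\Omega M(4LD_{\mathsf w}+2H)+\sigma^2\Big].\end{aligned}\tag{15}$$

**The memory.** Expanding the square and using (14) gives

$$\mathbb E\,\overline{\|\mathsf s_m^+-\nabla F_m(\mathsf w)\|^2}\le(1-2p)H+4pLD_{\mathsf w}+4p^2M\sigma^2 .$$

With probability $p\le1/4$, the point $\mathsf w$ is replaced by $\mathsf v$. The corresponding squared error is then at most twice its previous value plus $8L(D_{\mathsf w}+D_{\mathsf v})$. Hence

$$\mathbb EH^+\le(1-p)H+13pLD_{\mathsf w}+8pLD_{\mathsf v}+5p^2M\sigma^2. \tag{16}$$

**Contraction.** With $c_2=8a\gamma\Omega^2/M$, define

$$\Psi=f(\mathsf v)+c_1f(\mathsf w)+\frac{a(1+\gamma\mu)}{2\gamma}\|\mathsf u-\theta^*\|^2+c_2H .$$

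Combine (15), (16) and $\mathbb Ef(\mathsf w^+)=(1-p)f(\mathsf w)+pf(\mathsf v)$. By (13), the coefficients of $D_{\mathsf w}$ and $D_{\mathsf v}$ are nonpositive. The four terms of $\Psi$ are multiplied by

$$1-\frac a2,\qquad 1-\frac a{2c_1},\qquad \frac1{1+2\rho},\qquad 1-\frac p2,$$

respectively, and each factor is at most $1-\rho$. Therefore $\mathbb E\Psi^+\le(1-\rho)\Psi+11a\gamma\sigma^2$.

We have $a\le4\rho(1+c_1)$ and $c_2\le c_1/(16L)$. By Assumption 2, the initial value of $\Psi$ is thus at most $2LR^2(1+c_1)$. Convexity gives $f(\hat\theta)\le\Psi/(1+c_1)$, so after $T$ rounds

$$\mathbb Ef(\hat\theta)\le2LR^2(1-\rho)^T+88\rho\sigma^2/\mu .$$

The inequality $\|\hat\theta-\theta^*\|^2\le2f(\hat\theta)/\mu$ completes the proof. ∎
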